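# MINIMIZATION OF $L_1$ OVER $L_2$ IS NP-HARD TO APPROXIMATE WITHIN ANY CONSTANT FACTOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ratio $L_1/L_2$ is a scale-invariant measure of sparsity, and the algorithms used to minimize it are in general only guaranteed to find stationary points. We prove that minimizing $L_1/L_2$ over a subspace is NP-hard to approximate within any constant factor, by a deterministic polynomial-time reduction. The same holds for the constrained and unconstrained $L_1/L_2$ recovery models. The proof constructs a polytope with polynomially many vertices, one of whose central sections is close to a cube. A second argument, based on an inequality for multilinear Gaussian forms, treats $L_p/L_q$ over a subspace for all fixed rational $1\le p<q<\infty$. It excludes polynomial-time approximation within $n^{1/(\log\log n)^c}$ under the Exponential Time Hypothesis, and within any factor $n^{o(1)}$ under the gap version of that hypothesis. For $L_1/L_2$ over a subspace, linear programming attains the factor $n^{1/4}$.

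**Key words.** Sparsity, ratio of norms, nonconvex optimization, hardness of approximation, subspace distortion, Gaussian chaos

**AMS subject classifications.** 90C26, 90C60, 68Q17, 52A21

## 1. Introduction

Compressive sensing seeks a sparse vector from measurements $b\approx Ax$, where $A\in\mathbb R^{m\times n}$. The number of nonzero entries does not change when a vector is rescaled, and the ratio of the $L_1$ and $L_2$ norms shares this property. This has led to the constrained model [19, 23, 24]

$$\min_{x\in\mathbb R^n}\ \frac{\|x\|_1}{\|x\|_2}\quad\text{s.t.}\quad Ax=b, \tag{1.1}$$

where $b\neq0$, and to the unconstrained model [21]

$$\min_{x\in\mathbb R^n}\ F(x):=\gamma\frac{\|x\|_1}{\|x\|_2}+\frac12\|Ax-b\|_2^2, \tag{1.2}$$

where $\gamma>0$ and the ratio is set to $1$ at the origin.

Tao [21] characterized the proximal operator of $L_1/L_2$, which is the case $A=I$ of (1.2). For general $A$, the same paper proved convergence of the alternating direction method of multipliers to a stationary point when the penalty is large and the iterates are bounded. Its experiments separate *model failure*, where the ground truth is not a global minimizer, from *algorithm failure*, where the solver misses a better point, and they suggest a need for better algorithms. We ask how close to the global minimum an efficient algorithm can be guaranteed to come.

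Both models are tied to a homogeneous problem. For a subspace $V\subseteq\mathbb R^n$, let

$$\rho_{p,q}(V):=\min_{x\in V\setminus\{0\}}\frac{\|x\|_p}{\|x\|_q},\qquad \rho(V):=\rho_{1,2}(V). \tag{1.3}$$

The number $\sqrt n/\rho(V)$ is the *distortion* of $V$. A lower bound on $\rho(\ker A)$ certifies uniform sparse recovery by both $L_1$ and $L_1/L_2$ minimization [23].

Tao, Zhang and Zhao [22] proved that solving (1.1) or (1.2) exactly is strongly NP-hard. The sparsest vector in a subspace is hard to approximate [6], but this does not carry over to $\rho$, since a vector of full support can have a small ratio. Recently, Bhattiprolu [5] proved that $\rho$ cannot be approximated within almost polynomial factors, assuming that NP is not contained in randomized quasipolynomial time, and raised the extension to $\rho_{p,2}$ for all $p<2$. To our knowledge, no constant factor had been excluded under $\mathrm P\ne\mathrm{NP}$ alone. For the $2\to4$ norm, which corresponds to $\rho_{2,4}$, Barak et al. [2] excluded factors $\exp((\log n)^\epsilon)$ with $\epsilon<1/2$ under the Exponential Time Hypothesis (ETH).

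The difficulty in a reduction is that the ratio rewards concentration. A vector that encodes a tiny part of a combinatorial instance tends to score better than one that encodes a complete solution. We detect concentration by a maximal function over $O(\log n)$ scales, and we show that a polytope of polynomial size can represent this maximum up to a constant.

The paper has three main results.

1. For each $\delta>0$, we construct a symmetric polytope with $d^{O(1+\delta^{-2})}$ vertices having a central section that, in suitable coordinates, contains $[-1,1]^d$ and lies within Euclidean distance $\delta\sqrt d$ of it. Here $d\ge4$ is a power of two (Theorem 3.3).
2. We prove that $\rho$, (1.1) and (1.2) are NP-hard to approximate within any constant. The factor grows to $2^{(\log n)^{1-\epsilon}}$ unless NP has deterministic quasipolynomial algorithms, and to $n^{c/\log\log n}$ unless it has subexponential ones (Theorems 4.3 and 4.6).
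3. For fixed rational $1\le p<q<\infty$, we exclude polynomial-time approximation of $\rho_{p,q}$ within $n^{1/(\log\log n)^c}$ under ETH, and within $n^{o(1)}$ under Gap-ETH (Theorem 5.5). This covers the exponents raised in [5], although under stronger hypotheses than $\mathrm P\neq\mathrm{NP}$, and it improves the factor in [2].

All hardness statements concern worst-case inputs.

Section 2 collects notation and known facts. Section 3 constructs the polytope, and Section 4 derives NP-hardness from it. Section 5 treats larger factors and general exponents. Section 6 concludes, and a discretization lemma is proved in the appendix.

## 2. Preliminary

We write $[n]=\{1,\dots,n\}$. For a function $f$ on a finite set $\Omega$, $\|f\|_r$ is the usual norm and $\|f\|_{(r)}:=|\Omega|^{-1/r}\|f\|_r$ is its averaged version. For a random variable, $\|Z\|_{L_r}:=(\mathbb E|Z|^r)^{1/r}$. The $L_r$ norm of a standard normal variable is denoted by $\mathsf m_r$. Distances are Euclidean, and we set $\rho_{p,q}(\{0\})=\infty$.

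A finite set $\mathcal A$ of vectors, called *atoms*, defines the gauge

$$\|y\|_{\mathcal A}:=\min\Big\{\|c\|_1\ :\ \sum_{a\in\mathcal A}c_a\,a=y\Big\},$$

whose unit ball is $\operatorname{conv}(\pm\mathcal A)$.

Inputs are rational, subspaces are given by bases, and all algorithms and reductions are deterministic.

**Definition 2.1.** *An algorithm approximates a minimization problem in $n$ unknowns within the factor $\alpha(n)$ if it returns a number between the infimum and $\alpha(n)$ times the infimum.*

Hardness in this sense also rules out finding an approximately optimal point.

**Complexity facts.** Let $\operatorname{mc}$ denote the maximum cut size of a graph. By [4], there is $\epsilon_0>0$ such that, given a 3-regular graph and a positive integer $\kappa$, it is NP-hard to distinguish

$$\operatorname{mc}\ge\kappa\qquad\text{from}\qquad \operatorname{mc}\le(1-\epsilon_0)\kappa. \tag{2.1}$$

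An instance of $\mathrm{Gap3SAT}(B,\epsilon)$ is a 3-CNF formula with $m$ clauses in which every variable occurs at most $B$ times. One must distinguish satisfiable formulas from those in which every assignment violates at least $\epsilon m$ clauses.

**Definition 2.2.** *ETH [14] asserts that, for some $\delta>0$, 3SAT with $s$ clauses cannot be solved in time $O(2^{\delta s})$. Gap-ETH [11, 17] asserts that, for some $B$ and $\epsilon,\delta>0$, $\mathrm{Gap3SAT}(B,\epsilon)$ cannot be solved in time $O(2^{\delta m})$.*

These formulations incorporate the sparsification lemma [14] and the reduction to bounded occurrence [18]. By the quasilinear PCP theorem [10] and [18], there are constants $a,B,\epsilon$ and a polynomial-time reduction from 3SAT with $s$ clauses to $\mathrm{Gap3SAT}(B,\epsilon)$ with

$$s\le m\le s(\log s)^a\qquad\text{for large }s. \tag{2.2}$$

**Limited independence.** Let $r\ge4$ be even and let $d\ge r$ be a power of two. Identify $[d]$ with the field $\mathbb F_d$, and let $\Omega$ consist of the $d^r$ polynomials over $\mathbb F_d$ of degree less than $r$. Define $\xi_i(\omega)=\pm1$ according to the first bit of $\omega(i)$. These signs are uniform and $r$-wise independent. The map $\Xi z:=\sum_i z_i\xi_i$ satisfies

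$$\|\Xi z\|_{(2)}=\|z\|_2,\qquad \|\Xi z\|_{(1)}\ge\|z\|_2/\sqrt3,\qquad \|\Xi z\|_{(r)}\le\sqrt r\,\|z\|_2. \tag{2.3}$$

The middle bound follows from $\|\Xi z\|_{(4)}^4\le3\|z\|_2^4$ and Hölder's inequality [3]. The last is Khintchine's inequality.

**Entropy.** Write $\mathrm{KL}(\nu\,|\,\nu')$ for relative entropy, and $\mathrm{KL}(\nu)$ when $\nu'$ is the standard Gaussian measure. If $g\sim\nu$ and the coordinates are partitioned into blocks $S$, subadditivity of entropy [7, Chapter 4] states that

$$\mathrm{KL}(\nu)\le\sum_S\mathbb E_\nu\,\mathrm{KL}\big(\operatorname{Law}(g_S\mid g_{S^c})\big). \tag{2.4}$$

We also use the standard bound $\mathrm{KL}(\nu\,|\,\nu')\ge\int(\sqrt{d\nu}-\sqrt{d\nu'})^2$.

## 3. Approximation of the cube

We look for a substitute for $\|z\|_\infty$ of the form $\|Gz\|_{\mathcal A}$, with $G$ linear and $\mathcal A$ of polynomial size. The following example shows what must be overcome.

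**Example 3.1.** Let $i_1,\dots,i_k$ be independent and uniform in $[d]$. The norm $\mathbb E\max_j|z_{i_j}|$ has the required form, with $(2d)^k$ atoms. For $d\ge k^2$, its unit ball contains $(\sqrt d,0,\dots,0)$, which is at distance $\sqrt d-1$ from the cube. Adding the constraint $\|z\|_2\le\sqrt d$ does not remove this point.

We will therefore test Euclidean norms on blocks of all sizes at once. Section 3.1 shows that a maximum of $D$ such tests costs a factor of only $2^{O(D)}$ in the number of atoms. Section 3.2 applies this with $D=O(\log d)$.

### 3.1. Products of balls

A product of $D$ cross-polytopes in $\mathbb R^M$ has $(2M)^D$ vertices. Far fewer of them suffice to contain a product of Euclidean balls.

**Lemma 3.2.** *Let $|\Omega|=M=4^H$ with $H\ge1$, and let $D\ge1$. In time polynomial in $M$ and $2^D$ one can construct a symmetric set $\mathcal B\subset(\mathbb R^\Omega)^D$ of at most $M^48^D$ integer vectors such that every $f=(f_1,\dots,f_D)$ satisfies*

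$$\max_j\|f_j\|_{(1)}\le\|f\|_{\mathcal B}\le8\max_j\|f_j\|_{(2)}. \tag{3.1}$$

*Proof.* Identify $\Omega$ with $\mathbb F_M=\{e_1,\dots,e_M\}$. For an integer $l$, let $v(l)$ be the largest $h\le H$ such that $2^h$ divides $l$. The atoms are

$$\big(\varepsilon_jM\,\mathbf 1_{\{\alpha+\beta e_{s_j}\}}\big)_{j=1}^D,$$

where

$$\alpha,\beta\in\mathbb F_M,\qquad \tau\in[2^H],\qquad \varepsilon_j\in\{\pm1\},\qquad 1\le s_j\le4^{v(j+\tau)}.$$

For each $\tau$,

$$\sum_{j=1}^Dv(j+\tau)\le\sum_{h=1}^H\Big(\frac D{2^h}+1\Big)\le D+H.$$

Hence $|\mathcal B|\le M^2\,2^H\,2^D\,4^{D+H}\le M^48^D$. Every component of every atom has averaged $L_1$ norm one, which gives the first inequality in (3.1).

For the second inequality we compare support functions under the pairing $\sum_jM^{-1}\sum_\omega f_j(\omega)y_j(\omega)$. It suffices to show that, for all $y_1,\dots,y_D$,

$$\max_{\alpha,\beta,\tau}\ \sum_{j=1}^D\ \max_{s\le4^{v(j+\tau)}}|y_j(\alpha+\beta e_s)|\ \ge\ \frac18\sum_{j=1}^D\|y_j\|_{(2)}. \tag{3.2}$$

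Choose $\alpha,\beta,\tau$ independently and uniformly, and fix $j$. For $0\le h\le H$, let $b_h$ be the $(M/4^h)$-th largest value of $|y_j|$. Let $Z$ count the indices $s\le4^h$ for which $\alpha+\beta e_s$ lies in a fixed set of $M/4^h$ largest entries. The points $\alpha+\beta e_s$ are uniform and pairwise independent, so $\mathbb EZ=1$ and $\mathbb EZ^2\le2$. Thus $\mathbb P(Z>0)\ge1/2$. Since $\mathbb P(v(j+\tau)=h)\ge2^{-h-1}$, we obtain

$$\mathbb E\max_{s\le4^{v(j+\tau)}}|y_j(\alpha+\beta e_s)|\ge\frac14\sum_{h=0}^H2^{-h}b_h.$$

On the other hand, for $1\le h\le H$, the entries ranked from $M/4^h$ to $M/4^{h-1}$ have modulus at most $b_h$ and form a fraction at most $4^{1-h}$ of $\Omega$. These ranges cover all ranks, so

$$\|y_j\|_{(2)}\le2\sum_{h=1}^H2^{-h}b_h.$$

Combining the two bounds and summing over $j$ proves (3.2). ∎

### 3.2. A section close to the cube

**Theorem 3.3.** *Let $d=2^L\ge4$ and let $k\ge2$ be an integer. In time $d^{O(k)}$ one can construct an injective rational linear map $G$ on $\mathbb R^d$ and a set $\mathcal A$ of $d^{O(k)}$ integer atoms such that $N(z):=\|Gz\|_{\mathcal A}$ has the following properties:*

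*(i) $N(z)\le\|z\|_\infty$ for all $z$;*

*(ii) if $N(z)\le1$, then $\operatorname{dist}(z,[-1,1]^d)\le60\sqrt{d/k}$.*

*Proof.* Consider the dyadic intervals obtained by repeatedly halving $[d]$. For such an interval $I$, of length $2^l$, put

$$r_I(z):=\Big(\frac1{|I|}\sum_{i\in I}z_i^2\Big)^{1/2},\qquad f_I(z):=\frac{2^{-\lceil l/2\rceil}}8\sum_{i\in I}z_i\xi_i.$$

Here the $\xi_i$ are the 4-wise independent signs of Section 2, defined on a set of size $M=d^4=4^{2L}$. By (2.3) and $8\sqrt6<20$,

$$\|f_I(z)\|_{(2)}\le r_I(z)/8,\qquad \|f_I(z)\|_{(1)}\ge r_I(z)/20. \tag{3.3}$$

Take $\mathcal B$ from Lemma 3.2 with $D=k(L+1)$. For $\mathbf i=(i_1,\dots,i_k)\in[d]^k$, define

$$G_{\mathbf i}z:=\Big((z_{i_j})_{j\in[k]},\ (f_I(z))_{j\in[k],\,I\ni i_j}\Big).$$

The set $\mathcal B':=\{\pm1\}^k\times\mathcal B$ has convex hull $[-1,1]^k\times\operatorname{conv}\mathcal B$. Its gauge is therefore the maximum of $\|\cdot\|_\infty$ on the first part and $\|\cdot\|_{\mathcal B}$ on the second.

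Let $Gz:=(d^{-k}G_{\mathbf i}z)_{\mathbf i}$, and let $\mathcal A$ consist of one copy of $\mathcal B'$ in each block $\mathbf i$, extended by zeros. Then $G$ is injective,

$$|\mathcal A|\le d^k\,2^k\,d^{16}\,8^{k(L+1)}=d^{O(k)},\qquad N(z)=\mathbb E_{\mathbf i}\|G_{\mathbf i}z\|_{\mathcal B'}.$$

Assertion (i) follows from (3.1), (3.3) and $r_I(z)\le\|z\|_\infty$.

For (ii), suppose that $N(z)\le1$ and define the maximal function $z^\#_i:=\max_{I\ni i}r_I(z)$. The lower bounds in (3.1) and (3.3) give

$$\mathbb E\max_j|z_{i_j}|\le1,\qquad \mathbb E\max_jz^\#_{i_j}\le20. \tag{3.4}$$

A set of density $\sigma$ is hit by the $k$ samples with probability $1-(1-\sigma)^k\ge k\sigma/(1+k\sigma)$. Consequently, if $w\ge0$ and $\mathbb E\max_jw_{i_j}\le1$, the density $\sigma$ of $\{w>1+t\}$ satisfies $(1+t)k\sigma\le1+k\sigma$. That is,

$$|\{i:w_i>1+t\}|\le\frac d{kt}\qquad(t>0). \tag{3.5}$$

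Apply this to $w=z^\#/20$ with $t=1$. The set $S:=\{i:z_i^\#>40\}$ has at most $d/k$ elements. In particular $S\ne[d]$, so $r_{[d]}(z)\le40$.

We now use the stopping-time argument behind Stein's reverse weak-type inequality [20]. The set $S$ is the disjoint union of the maximal dyadic intervals $I$ with $r_I(z)>40$. Each has a parent $I'$, of twice its length, with $r_{I'}(z)\le40$. Hence

$$\sum_{i\in S}z_i^2\le2\cdot40^2\,|S|\le\frac{3200\,d}k.$$

Outside $S$ we have $|z_i|\le40$. Applying (3.5) to $w=|z|$ yields

$$\sum_{i\notin S}(|z_i|-1)_+^2\le\int_0^{39}2t\,\frac d{kt}\,dt=\frac{78\,d}k.$$

The squared distance from $z$ to the cube is thus at most $3278\,d/k$, which proves (ii). ∎

## 4. NP-hardness of approximation

Section 4.1 obtains a fixed gap for the subspace problem from Theorem 3.3 and then amplifies it. Section 4.2 transfers the result to the two recovery models.

### 4.1. The subspace problem

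The first lemma lets the two norms act on different linear images of a vector.

**Lemma 4.1.** *Fix $q\in(1,\infty)$ and $\eta\in(0,1]$. Let $W$ be a subspace and $\Gamma:W\to\mathbb R^m$ a linear map, and suppose that*

$$\mu:=\max_{c\in W\setminus\{0\}}\frac{\|\Gamma c\|_q}{\|c\|_1}\in[1,\bar\mu].$$

*Put $\lambda=\lceil m\bar\mu/\eta\rceil$ and $J=\lceil(\lambda/\eta)^{q/(q-1)}\rceil$. Let $V$ consist of the vectors $(\Gamma c,\lambda c/J,\dots,\lambda c/J)$ with $c\in W$, where the last block is repeated $J$ times. Then*

$$\frac\mu{1+\eta}\le\frac\lambda{\rho_{1,q}(V)}\le(1+\eta)\mu.$$

*Proof.* Let $x\in V$ correspond to $c$ with $\|c\|_1=1$. Then

$$\lambda\le\|x\|_1\le\lambda+m\bar\mu\le(1+\eta)\lambda,$$

$$\|\Gamma c\|_q\le\|x\|_q\le\|\Gamma c\|_q+\lambda J^{1/q-1}\le\|\Gamma c\|_q+\eta.$$

Maximize $\|x\|_q/\|x\|_1$ over $c$ and use $\mu\ge1$. ∎

The second lemma is known; see [15]. We include its short proof.

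**Lemma 4.2.** *For nonzero subspaces $V$ and $W$, one has $\rho(V\otimes W)=\rho(V)\rho(W)$.*

*Proof.* A product of minimizers gives the upper bound. If a matrix $X$ has columns in $V$ and rows in $W$, the triangle inequality gives

$$\|X\|_1\ge\rho(V)\sum_j\|X_{\cdot j}\|_2\ge\rho(V)\Big(\sum_i\|X_{i\cdot}\|_1^2\Big)^{1/2}\ge\rho(V)\rho(W)\|X\|_2,$$

where all norms are entrywise. ∎

**Theorem 4.3.** *The following statements hold.*

*(i) For every constant $\alpha>1$, given a subspace $V$ and a number $R\ge1$ with $R^2$ rational, it is NP-hard to distinguish $\rho(V)\le R$ from $\rho(V)>\alpha R$.*

*(ii) For every $\epsilon>0$, no polynomial-time algorithm approximates $\rho$ within $2^{(\log n)^{1-\epsilon}}$, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{(\log s)^{O(1)}})$.*

*(iii) Unless $\mathrm{NP}\subseteq\bigcap_{\delta>0}\mathrm{DTIME}(2^{s^\delta})$, there is $c>0$ such that no polynomial-time algorithm approximates $\rho$ within $n^{c/\log\log n}$.*

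*Here $s$ denotes input length.*

*Proof.* Take an instance of (2.1) with $m$ edges. We may assume $\kappa\le m$. Add isolated vertices to bring the number of vertices to the next power of two, $d$. Then $\operatorname{mc}\ge m/2\ge3d/8$.

Define $Cz\in\mathbb R^m$ by $(Cz)_{ij}=(z_i-z_j)/2$ for each edge $ij$. The operator norm of $C$ is at most $\sqrt{3/2}$. By convexity,

$$\max_{z\in[-1,1]^d}\|Cz\|_2=\sqrt{\operatorname{mc}}.$$

Fix a rational $\eta\in(0,1]$ so small that

$$\theta:=(1+\eta)^{-3}(1-\epsilon_0)^{-1/2}>1,$$

and apply Theorem 3.3 with the constant $k=\lceil(120/\eta)^2\rceil$. The number $\mu:=\max_{N(z)\le1}\|Cz\|_2$ satisfies

$$\sqrt{\operatorname{mc}}\le\mu\le\sqrt{\operatorname{mc}}+60\sqrt{\frac{3d}{2k}}\le(1+\eta)\sqrt{\operatorname{mc}}. \tag{4.1}$$

Let $W$ be the subspace of all $c\in\mathbb R^{\mathcal A}$ such that $\sum_ac_aa$ lies in the range of $G$. For $c\in W$, let $z(c)$ be the unique solution of $Gz=\sum_ac_aa$, and put $\Gamma c:=Cz(c)$. By definition,

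$$N(z)=\min\{\|c\|_1: c\in W,\ z(c)=z\}.$$

Hence $\mu$ is the maximum of $\|\Gamma c\|_2/\|c\|_1$ over $W\setminus\{0\}$, and $1\le\mu\le2m$.

Lemma 4.1, with $q=2$ and $\bar\mu=2m$, now produces a subspace $V_0\subseteq\mathbb R^{n_0}$ in polynomial time. Put $R_0:=(1+\eta)\lambda/\sqrt\kappa\ge1$. By (4.1), the two cases of (2.1) give

$$\rho(V_0)\le R_0\qquad\text{and}\qquad\rho(V_0)\ge\theta R_0,$$

respectively.

By Lemma 4.2, the subspace $V_0^{\otimes t}$ has threshold $R_0^t$ and gap $\theta^t$. It lies in dimension $n=n_0^t$ and can be constructed in time $n_0^{O(t)}$. We choose $t$ in the three ways familiar from lattice problems [13].

For (i), take a constant $t$ with $\theta^t>\alpha$.

For (ii), take $t=\lceil(\log n_0)^{1/\epsilon}\rceil$. The construction takes quasipolynomial time, and $(\log n)^{1-\epsilon}=o(t)$.

For (iii), take $t=\lceil n_0^\delta\rceil$. Then $\log\log n\ge\delta\log n_0$, so

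$$n^{c/\log\log n}\le e^{ct/\delta}<\theta^t\qquad\text{whenever }c<\delta\log\theta.$$

If every $c>0$ admitted a polynomial-time algorithm, (2.1) could be decided in time $2^{O(n_0^{2\delta})}$ for every $\delta>0$. ∎

The result extends to the $L_1/L_q$ ratios studied in [25].

**Corollary 4.4.** *For every fixed rational $q\in(1,\infty)$, approximating $\rho_{1,q}$ within any constant is NP-hard. Assertions (ii) and (iii) of Theorem 4.3 also hold for $\rho_{1,q}$.*

*Proof.* Fix an even $r\ge\max\{4,q\}$. Given a nonzero $W\subseteq\mathbb R^n$, pad it with zero coordinates so that $n\ge r$ is a power of two, and take $\Gamma=2n\,\Xi$. By (2.3), the number $\mu$ in Lemma 4.1 equals $2n|\Omega|^{1/q}/\rho(W)$ up to a factor in $[1/\sqrt3,\sqrt r]$. In particular, $1\le\mu\le n^{O(1)}$. The lemma with $\eta=1$ gives a subspace $V$ of polynomial size such that $\rho_{1,q}(V)$ determines $\rho(W)$ up to a constant factor. The three hardness statements are unaffected by this loss. ∎

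### 4.2. The recovery models

Given a nonzero $V\subseteq\mathbb R^n$, let $A_0$ be the full row rank matrix in reduced row echelon form with kernel $V$. For an integer $s\ge1$, put

$$A=\begin{pmatrix}A_0&0\\0&I_s\end{pmatrix},\qquad x^*=\begin{pmatrix}0\\\mathbf 1_s\end{pmatrix},\qquad b=Ax^*. \tag{4.2}$$

The solutions of $Ax=b$ are the vectors $(v,\mathbf 1_s)$ with $v\in V$. Thus $x^*$ is the unique sparsest solution.

**Lemma 4.5.** *For the data (4.2), the following statements hold.*

*(i) The infimum of (1.1) is $\min\{\rho(V),\sqrt s\}$. If $\rho(V)\ge\sqrt s$, then $x^*$ is the unique minimizer.*

*(ii) If $s=n$ and $0<\gamma\le\sqrt n/32$, then $\gamma\rho(V)/2\le\inf F\le\gamma\rho(V)$.*

*Proof.* (i) For nonzero $v\in V$,

$$\frac{\|v\|_1+s}{\sqrt{\|v\|_2^2+s}}>\frac{\rho(V)\|v\|_2+\sqrt s\,\sqrt s}{\|v\|_2+\sqrt s}\ge\min\{\rho(V),\sqrt s\}.$$

The value $\sqrt s$ is attained at $v=0$. The value $\rho(V)$ is approached along large multiples of a minimizer of (1.3).

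(ii) Since $\rho(V)\le\sqrt n$, part (i) gives the upper bound. Suppose that $F(x)\le\gamma\rho(V)$. Then $\|Ax-b\|_2^2\le2\gamma\sqrt n\le n/16$. The pivot columns of $A$ form an identity matrix, so there is $x'$ with $Ax'=b$ and $\|x-x'\|_2\le\sqrt n/4$. Because $\|x'\|_2\ge\sqrt n$ and $\|x'\|_1\ge n$, we have

$$\frac{\|x\|_1}{\|x\|_2}\ge\frac{1-\sqrt2/4}{1+1/4}\cdot\frac{\|x'\|_1}{\|x'\|_2}\ge\frac{\rho(V)}2.$$

This proves the lower bound. ∎

**Theorem 4.6.** *(i) Model (1.1), and model (1.2) with any fixed rational $\gamma>0$, are NP-hard to approximate within any constant. Assertions (ii) and (iii) of Theorem 4.3 hold for both models.*

*(ii) Fix $\alpha>1$. Given $A$, $b$ and the unique sparsest solution $x^*$ of $Ax=b$, it is NP-hard to distinguish the following two cases:*

- *some feasible point has an $L_1/L_2$ ratio less than $1/\alpha$ times that of $x^*$;*
- *$x^*$ is the unique global minimizer of (1.1).*

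*Proof.* Part (i) follows from Theorem 4.3 and Lemma 4.5 with $s=n$. For (ii), we may assume that $\alpha$ is an integer. Use Theorem 4.3(i) with gap $2\alpha$ and take $s=\lfloor4\alpha^2R^2\rfloor$, which is polynomially bounded in that reduction. Then $\alpha R<\sqrt s\le2\alpha R$, and Lemma 4.5(i) applies. ∎

Thus model failure is hard to recognize even when the ground truth is known and the failure is by a large factor.

## 5. Larger factors and general exponents

In this section, $1\le p<q<\infty$ are fixed rational numbers. We use a tensor product in which each factor carries a different part of a formula. Section 5.1 shows that local constraints which product tensors cannot nearly satisfy force an exponential change in the ratio of norms. Section 5.2 gives the reduction, and Section 5.3 gives a complementary algorithm.

Encoding formulas by product vectors is an idea from quantum complexity [1, 12], which was applied to the $2\to4$ norm in [2]. Extracting a product vector by conditioning and entropy estimates is in the spirit of [8].

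### 5.1. An inequality for multilinear Gaussian forms

We begin with two factors.

**Lemma 5.1.** *Let $r\in[1,q]$ and let $Y$ be a nonzero $d\times d$ matrix. Let $(g,h)$ have density proportional to $|g^\top Yh|^r$ with respect to the standard Gaussian measure, and put*

$$u=\frac{Yh}{\|Yh\|_2},\qquad w=\frac{Y^\top g}{\|Y^\top g\|_2}.$$

*There is $c_0>0$, depending only on $q$, such that the mutual information of $g$ and $h$ satisfies*

$$\mathcal I(g;h)\ge c_0\,\mathbb E\operatorname{dist}^2(uw^\top,\mathbb RY).$$

*Proof.* By rotation and scaling, assume that $Y=\operatorname{diag}(\sigma_1,\dots,\sigma_d)$ with $\sum_j\sigma_j^2=1$. Then $u$ and $w$ have the same law. The marginal of $h$ has Gaussian density proportional to $\|Yh\|_2^r$. Given $h$, the vector $g$ has Gaussian density $\psi_u^2$, where

$$\psi_u(x):=|\langle u,x\rangle/\mathsf m_r|^{r/2}.$$

Expand $|t/\mathsf m_r|^{r/2}$ in orthonormal Hermite polynomials, with coefficients $a_l$. Only even $l$ occur, $\sum_la_l^2=1$, and $1-a_0^2$ is bounded away from zero for $r\in[1,q]$. For unit vectors $u$ and $u'$, the inner product in Gaussian $L_2$ is

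$$\langle\psi_u,\psi_{u'}\rangle=\sum_la_l^2\langle u,u'\rangle^l\le a_0^2+(1-a_0^2)\langle u,u'\rangle^2.$$

Let $f$ be the Gaussian density of the marginal of $g$, let $u'$ be an independent copy of $u$, and put $S:=\mathbb E\,uu^\top$. Then

$$\begin{aligned}\mathcal I(g;h)&\ge\mathbb E\|\psi_u-\sqrt f\|_{L_2}^2\ge\mathbb E\|\psi_u-\mathbb E\psi_u\|_{L_2}^2\\&=1-\mathbb E\langle\psi_u,\psi_{u'}\rangle\ge(1-a_0^2)(1-\operatorname{tr}S^2).\end{aligned}\tag{5.1}$$

The law of $h$ is invariant under coordinate sign changes, so $S$ is diagonal, with trace one. Choose $i$ maximizing $S_{ii}$. Then

$$\delta:=1-S_{ii}\le1-\operatorname{tr}S^2. \tag{5.2}$$

We claim that $S_{jj}\ge c'\sigma_j^2$ for all $j$, with $c'=c'(q)>0$. Let $x$ be a standard Gaussian vector and put $Z=\sum_l\sigma_l^2x_l^2$. Then

$$S_{jj}=\sigma_j^2\,\frac{\mathbb E[x_j^2Z^{r/2-1}]}{\mathbb EZ^{r/2}}.$$

By Jensen's inequality, the denominator is at most $\max\{1,\mathsf m_r^r\}$. Under the probability measure with Gaussian density $x_j^2$, the variable $Z$ has mean in $[1,3]$ and second moment at most $15$. The Paley–Zygmund inequality gives $Z\ge1/2$ with probability at least $1/60$. Markov's inequality gives $Z>360$ with probability at most $1/120$. Hence $Z\in[1/2,360]$ with probability at least $1/120$. This bounds the numerator from below and proves the claim.

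Summing the claim over $j\ne i$ gives $1-\sigma_i^2\le\delta/c'$. Comparing $uw^\top$ with the matrix that retains only its $(i,i)$ entry, we find

$$\operatorname{dist}(uw^\top,\mathbb RY)\le\sqrt{1-u_i^2w_i^2}+\sqrt{1-\sigma_i^2}.$$

Since $1-u_i^2w_i^2\le(1-u_i^2)+(1-w_i^2)$, the expected squared distance is at most $(4+2/c')\delta$. Together with (5.1) and (5.2), this proves the lemma. ∎

Now consider a graph on $[T]$ of maximum degree at most $\Delta\ge1$, with a subspace $U_e\subseteq\mathbb R^d\otimes\mathbb R^d$ attached to each edge $e=\{v,w\}$. Let $\mathcal U\subseteq(\mathbb R^d)^{\otimes T}$ consist of the tensors $X$ such that, for every $e$, each contraction of $X$ with vectors at the vertices outside $e$ belongs to $U_e$. This is a linear subspace. Define

$$\varphi:=\min_{\|u_1\|_2=\dots=\|u_T\|_2=1}\ \sum_{e=\{v,w\}}\operatorname{dist}^2(u_v\otimes u_w,U_e). \tag{5.3}$$

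For independent standard Gaussian vectors $g_1,\dots,g_T$, write $P_X:=\langle X,g_1\otimes\dots\otimes g_T\rangle$. A nonzero product tensor has $\|P_X\|_{L_p}/\|P_X\|_{L_q}=(\mathsf m_p/\mathsf m_q)^T$.

**Theorem 5.2.** *There is $c=c(p,q)>0$ such that every nonzero $X\in\mathcal U$ satisfies*

$$\frac{\|P_X\|_{L_p}}{\|P_X\|_{L_q}}\ge\Big(\frac{\mathsf m_p}{\mathsf m_q}\Big)^T\exp\Big(\frac{c\,\varphi}\Delta\Big).$$

*Proof.* For $r\in[p,q]$, let $\nu_r$ have Gaussian density proportional to $|P_X|^r$. Let $\kappa_r$ be the relative entropy of the one-dimensional law with Gaussian density $|t/\mathsf m_r|^r$. Differentiation gives

$$\frac d{dr}\log\|P_X\|_{L_r}=\frac{\mathrm{KL}(\nu_r)}{r^2},\qquad\frac d{dr}\log\mathsf m_r=\frac{\kappa_r}{r^2}. \tag{5.4}$$

Draw $(g_1,\dots,g_T)$ from $\nu_r$. Almost surely $P_X\ne0$, so the unit vectors

$$u_v:=\nabla_{g_v}P_X/\|\nabla_{g_v}P_X\|_2,\qquad v\in[T],$$

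are defined. Given all vectors except $g_v$, the form $P_X$ is linear in $g_v$. The conditional law of $g_v$ therefore has relative entropy $\kappa_r$.

Next, condition on the vectors outside an edge $e=\{v,w\}$. Then $P_X=g_v^\top Yg_w$ for some nonzero $Y\in U_e$, and $u_v,u_w$ are the two unit vectors of Lemma 5.1. Under this conditional law, the chain rule gives

$$\mathrm{KL}(\operatorname{Law}(g_v,g_w))=\mathrm{KL}(\operatorname{Law}(g_w))+\kappa_r,$$

$$\kappa_r=\mathbb E\,\mathrm{KL}(\operatorname{Law}(g_w\mid g_v))=\mathrm{KL}(\operatorname{Law}(g_w))+\mathcal I(g_v;g_w).$$

Thus the relative entropy of the pair is $2\kappa_r-\mathcal I(g_v;g_w)$.

Let $\mathcal M$ be a matching. Apply (2.4) to the partition formed by its edges and the unmatched vertices. Since $\mathbb RY\subseteq U_e$, Lemma 5.1 yields

$$\mathrm{KL}(\nu_r)\le T\kappa_r-c_0\sum_{e=\{v,w\}\in\mathcal M}\mathbb E_{\nu_r}\operatorname{dist}^2(u_v\otimes u_w,U_e).$$

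The edges can be partitioned into $2\Delta$ matchings, some possibly empty. The vectors $u_v$ do not depend on the matching. Averaging over the matchings and using (5.3) for each sample, we obtain

$$\mathrm{KL}(\nu_r)\le T\kappa_r-\frac{c_0\varphi}{2\Delta}.$$

Integrating (5.4) from $p$ to $q$ proves the theorem with $c=c_0(1/p-1/q)/2$. ∎

### 5.2. The reduction

We need a finite substitute for a Gaussian vector. The following sampling lemma is of a standard kind and is proved in Appendix A.

**Lemma 5.3.** *For $d\ge2$ and rational $\eta\in(0,1/2)$, one can find in time $\exp((d/\eta)^{O(1)})$ a matrix $Q\in\mathbb Q^{M\times d}$, with $M\le(d/\eta)^{O(1)}$ and entries of $O(\log(d/\eta))$ bits, such that*

$$e^{-\eta}\mathsf m_r\|u\|_2\le\|Qu\|_{(r)}\le e^\eta\mathsf m_r\|u\|_2\qquad(u\in\mathbb R^d,\ r\in\{p,q\}).$$

*The implied constants depend only on $p$ and $q$.*

**Lemma 5.4.** *Fix $B$ and $\epsilon>0$. There are constants $C$ and $K_0$ with the following property. Given an integer $K\ge K_0$ and an instance of $\mathrm{Gap3SAT}(B,\epsilon)$ with $m\ge K$ clauses, one can construct a subspace $V\subseteq\mathbb R^n$, where*

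$$2^{m/K}\le n\le K^{Cm/K},$$

*in time $n^C+\exp(K^C)$. For an explicit number $R$, one has $\rho_{p,q}(V)\le R$ in the satisfiable case and $\rho_{p,q}(V)\ge n^{1/K^4}R$ in the other case.*

*Proof.* **Construction.** After adding fewer than $K$ clauses on fresh variables, divide the clauses into groups of size $K$. Give each group two vertices $v$ and $v'$, so that $T=2\lceil m/K\rceil\le4m/K$. Put $d=3K$, and index the coordinates at these vertices by pairs $(i,a)$, where $i$ is a clause of the group and $a\in[3]$ is a position in that clause. Two positions *conflict* if they hold complementary literals.

Join $v$ to $v'$. The subspace $U_{vv'}$ consists of the symmetric matrices $Y$ which vanish at conflicting pairs and for which $\sum_aY_{(i,a),(i,a)}$ is independent of $i$. Join the unprimed vertices $v,w$ of two different groups whenever there is a conflict between the groups. The subspace $U_{vw}$ consists of the matrices that vanish at all such conflicts. We may take $\Delta=4BK$.

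**Satisfiable formulas.** Select one true literal in each clause. At both vertices of a group, take the indicator vector of its selected positions. The product of these vectors is a nonzero element of $\mathcal U$.

**Far from satisfiable formulas.** Consider any unit vectors in (5.3), and put $\beta=1/(22K)$. Call an edge *bad* if its distance in (5.3) exceeds $\beta$. Discard every group that meets a bad edge.

For a remaining group, write $u=u_v$ and $u'=u_{v'}$. Changing the sign of $u'$ if necessary, assume $\langle u,u'\rangle\ge0$. Choose $Y\in U_{vv'}$ within distance $\beta$ of $uu'^\top$. The antisymmetric part of $uu'^\top$ has squared norm $(1-\langle u,u'\rangle^2)/2$, and this is at most $\beta^2$. Therefore

$$\|u-u'\|_2\le2\beta,\qquad\|uu^\top-Y\|_2\le3\beta.$$

The $K$ numbers $\sum_au_{(i,a)}^2$ sum to one and differ from each other by at most $6\sqrt3\beta<1/(2K)$. Each is thus at least $1/(2K)$. In every remaining clause, we can select a position with $u_{(i,a)}^2\ge1/(6K)$.

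No two selected positions conflict. Indeed, the product of their coordinates has modulus at least $1/(6K)>3\beta$. At a conflicting pair, the modulus is at most $3\beta$ within a group and at most $\beta$ between groups. The remaining clauses are therefore simultaneously satisfiable.

Each bad edge discards at most $2K$ clauses, so there are at least $\epsilon m/(2K)$ bad edges. It follows that $\varphi\ge\epsilon T\beta^2/8$. In Theorem 5.2 we consequently have

$$c\varphi/\Delta\ge c_1T/K^3 \tag{5.5}$$

for a rational $c_1\in(0,1)$ depending only on $p,q,B,\epsilon$.

**Discretization.** Apply Lemma 5.3 with $\eta=c_1/(8K^3)$, and set

$$V:=Q^{\otimes T}\mathcal U,\qquad n=M^T.$$

The matrix $Q$ is injective, so $3K\le M\le K^{O(1)}$. This gives the bounds on $n$. A basis of $V$ is obtained by linear algebra in time $n^{O(1)}$.

Replace the Gaussian vectors in $P_X$, one at a time, by independent uniform rows of $Q$. By Fubini's theorem and Lemma 5.3,

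$$e^{-\eta T}\|P_X\|_{L_r}\le\|Q^{\otimes T}X\|_{(r)}\le e^{\eta T}\|P_X\|_{L_r},\qquad r\in\{p,q\}.$$

Put $R:=n^{1/p-1/q}(\mathsf m_p/\mathsf m_q)^Te^{2\eta T}$. In the satisfiable case, the product tensor gives $\rho_{p,q}(V)\le R$. In the other case, Theorem 5.2 and (5.5) give

$$\rho_{p,q}(V)\ge R\exp\big(c_1T/(2K^3)\big).$$

Since $\log n=O(T\log K)$, the last factor is at least $n^{1/K^4}$ once $K_0$ is large enough. ∎

**Theorem 5.5.** *Let $1\le p<q<\infty$ be fixed rational numbers.*

*(i) Under ETH, there is $c>0$ such that no polynomial-time algorithm approximates $\rho_{p,q}$ within $n^{1/(\log\log n)^c}$.*

*(ii) Under Gap-ETH, for every $\ell$ there is $\tau>0$ such that no algorithm running in time $O(s^\ell)$ on inputs of length $s$ approximates $\rho_{p,q}$ within $n^\tau$. In particular, no polynomial-time algorithm attains a factor $n^{o(1)}$.*

*Both assertions also hold for model (1.1), and for model (1.2) with any fixed rational $\gamma>0$.*

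*Proof.* If Lemma 5.4 returns $V=\{0\}$, the formula is unsatisfiable. Otherwise, an approximation within $n^{1/(2K^4)}$ separates the two cases. For the choices of $K$ below, this factor tends to infinity, so it is enough to compute $R$ within a factor of two.

For (i), start from a formula with $s$ clauses, apply (2.2), and take $K=\lceil(\log s)^{a+1}\rceil$. For large $s$,

$$\log n=O\Big(\frac{s\log\log s}{\log s}\Big),\qquad\log\log n\ge\frac12\log s.$$

Hence $2K^4\le(\log\log n)^{4a+5}$. A polynomial-time algorithm with $c=4a+5$ would decide the formula in time $2^{o(s)}$, contradicting ETH.

For (ii), take $K$ constant and $\tau=1/(2K^4)$. The total running time is $2^{O(\ell m\log K/K)}$. This contradicts Gap-ETH if $K$ is sufficiently large in terms of $\ell$.

The statements about the two models follow from Lemma 4.5. ∎

For $(p,q)=(2,4)$, the number $1/\rho_{2,4}(V)$ is the $2\to4$ norm of the orthogonal projection onto $V$. Theorem 5.5 therefore applies to that matrix norm as well.

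### 5.3. An upper bound

For comparison, we record a simple guarantee for the familiar $L_1/L_\infty$ linear programs [9, 25].

**Proposition 5.6.** *Given a nonzero $V\subseteq\mathbb R^n$, one can find in polynomial time a nonzero $\hat x\in V$ with $\|\hat x\|_1/\|\hat x\|_2\le n^{1/4}\rho(V)$.*

*Proof.* For each $i$ for which it is feasible, minimize $\|x\|_1$ subject to $x\in V$ and $x_i=1$. The best solution $\hat x$ minimizes $\|x\|_1/\|x\|_\infty$ over $V\setminus\{0\}$. Since $\|x\|_2^2\le\|x\|_1\|x\|_\infty$, this minimum is at most $\rho(V)^2$. Hence

$$\frac{\|\hat x\|_1}{\|\hat x\|_2}\le\min\{\rho(V)^2,\sqrt n\}\le n^{1/4}\rho(V).\qquad∎$$

## 6. Conclusions

Unless $\mathrm P=\mathrm{NP}$, no polynomial-time method for $L_1/L_2$ minimization has a constant approximation guarantee on all inputs. This holds for the subspace problem and for both recovery models. Under Gap-ETH, every factor $n^{o(1)}$ is excluded, also for $L_p/L_q$ over a subspace with fixed rational $1\le p<q<\infty$. Guarantees of near-global optimality for efficient solvers must therefore use assumptions on the sensing matrix or the signal.

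Three questions remain. Our hardness result for $p>1$ needs ETH, and we do not prove NP-hardness for those exponents. Under $\mathrm P\ne\mathrm{NP}$ alone, we obtain no factor that grows with $n$. Finally, we do not know whether some fixed power of $n$ is hard, or whether the exponent $1/4$ in Proposition 5.6 can be lowered.

## Appendix A. Proof of Lemma 5.3

*Proof.* Let $g$ be standard Gaussian in $\mathbb R^d$ and let $\Lambda$ be a positive integer. Set $\tilde g=0$ if $\|g\|_2>\Lambda$. Otherwise, obtain $\tilde g$ by rounding the coordinates of $g$ toward zero to multiples of $1/\Lambda$. Then

$$\|\tilde g\|_2\le\Lambda,\qquad\|g-\tilde g\|_2\le(\sqrt d+\|g\|_2^2)/\Lambda.$$

The last expression has $L_q$ norm $O(d/\Lambda)$. For a suitable $\Lambda=O(d/\eta)$, it follows that $\|\langle\tilde g,u\rangle\|_{L_r}$ equals $\mathsf m_r$ up to relative error $\eta/10$, for every unit vector $u$ and $r\in\{p,q\}$.

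Fix a computable net of the unit sphere with mesh $\eta/(100\Lambda)$ and $(d/\eta)^{O(d)}$ points. The variables $|\langle\tilde g,u\rangle|^r$ are bounded by $\Lambda^q$. By Hoeffding's inequality and a union bound, there is a matrix $Q$ whose $M=(d/\eta)^{O(1)}$ rows are values of $\tilde g$, and for which $\|Qu\|_{(r)}$ equals $\mathsf m_r$ up to relative error $\eta/5$ at all net points and for both exponents.

There are only $\exp((d/\eta)^{O(1)})$ matrices with $M$ such rows. Exhaustive search with finite-precision arithmetic finds one whose relative error on the net is at most $\eta/3$. Finally, $u\mapsto\|Qu\|_{(r)}$ is $\Lambda$-Lipschitz and $\mathsf m_r>1/2$. The relative error on the whole sphere is therefore at most $\eta/2$, which implies the stated bounds. ∎

## REFERENCES

[1] S. Aaronson, S. Beigi, A. Drucker, B. Fefferman and P. Shor, *The power of unentanglement*, Theory Comput., 5 (2009), pp. 1–42.

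[2] B. Barak, F. G. S. L. Brandão, A. W. Harrow, J. Kelner, D. Steurer and Y. Zhou, *Hypercontractivity, sum-of-squares proofs, and their applications*, in Proc. STOC, 2012, pp. 307–326.

[3] B. Berger, *The fourth moment method*, SIAM J. Comput., 26 (1997), pp. 1188–1207.

[4] P. Berman and M. Karpinski, *On some tighter inapproximability results*, in Proc. ICALP, 1999, pp. 200–209.

[5] V. Bhattiprolu, *Inapproximability of $\ell_1\to\ell_2$ subspace distortion*, arXiv:2611.22531, 2026.

[6] V. Bhattiprolu, V. Guruswami, E. Lee and X. Ren, *Inapproximability of finding sparse vectors in codes, subspaces, and lattices*, in Proc. FOCS, 2025.

[7] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

[8] F. G. S. L. Brandão and A. W. Harrow, *Product-state approximations to quantum states*, Comm. Math. Phys., 342 (2016), pp. 47–80.

[9] L. Demanet and P. Hand, *Scaling law for recovering the sparsest element in a subspace*, Inf. Inference, 3 (2014), pp. 295–309.

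[10] I. Dinur, *The PCP theorem by gap amplification*, J. ACM, 54 (2007), article 12.

[11] I. Dinur, *Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover*, ECCC Report TR16-128, 2016.

[12] A. W. Harrow and A. Montanaro, *Testing product states, quantum Merlin–Arthur games and tensor optimization*, J. ACM, 60 (2013), article 3.

[13] I. Haviv and O. Regev, *Tensor-based hardness of the shortest vector problem to within almost polynomial factors*, Theory Comput., 8 (2012), pp. 513–531.

[14] R. Impagliazzo, R. Paturi and F. Zane, *Which problems have strongly exponential complexity?*, J. Comput. System Sci., 63 (2001), pp. 512–530.

[15] P. Indyk and S. Szarek, *Almost-Euclidean subspaces of $\ell_1^N$ via tensor products: a simple approach to randomness reduction*, in Proc. APPROX/RANDOM, 2010, pp. 632–641.

[16] P. Manurangsi, *Almost-polynomial ratio ETH-hardness of approximating densest $k$-subgraph*, in Proc. STOC, 2017, pp. 954–961. (Factors of the form in Theorem 5.5 were obtained there for densest $k$-subgraph.)

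[17] P. Manurangsi and P. Raghavendra, *A birthday repetition theorem and complexity of approximating dense CSPs*, in Proc. ICALP, 2017, article 78.

[18] C. H. Papadimitriou and M. Yannakakis, *Optimization, approximation, and complexity classes*, J. Comput. System Sci., 43 (1991), pp. 425–440.

[19] Y. Rahimi, C. Wang, H. Dong and Y. Lou, *A scale-invariant approach for sparse signal recovery*, SIAM J. Sci. Comput., 41 (2019), pp. A3649–A3672.

[20] E. M. Stein, *Note on the class $L\log L$*, Studia Math., 32 (1969), pp. 305–310.

[21] M. Tao, *Minimization of $L_1$ over $L_2$ for sparse signal recovery with convergence guarantee*, SIAM J. Sci. Comput., 44 (2022), pp. A770–A797.

[22] M. Tao, X.-P. Zhang and Y.-B. Zhao, *On NP-hardness of $L_1/L_2$ minimization and bound theory of nonzero entries in solutions*, arXiv:2409.18748, 2024.

[23] Y. Xu, A. Narayan, H. Tran and C. G. Webster, *Analysis of the ratio of $\ell_1$ and $\ell_2$ norms in compressed sensing*, Appl. Comput. Harmon. Anal., 55 (2021), pp. 486–511.

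[24] P. Yin, E. Esser and J. Xin, *Ratio and difference of $\ell_1$ and $\ell_2$ norms and sparse representation with coherent dictionaries*, Commun. Inf. Syst., 14 (2014), pp. 87–109.

[25] Z. Zhou and J. Yu, *Minimization of the $q$-ratio sparsity with $1<q\le\infty$ for signal recovery*, arXiv:2010.03402, 2020.
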